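\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\R}{\mathbb R}
\newcommand{\bx}{\bar x}
\newcommand{\eps}{\varepsilon}
\newcommand{\ang}[1]{\left\langle #1\right\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{Uniform regularity and sharp tolerance thresholds\\ for inexact projection methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the feasibility problem for two closed sets which are uniformly regular, with angle $\varphi$, on the whole space and are accessible only through the $(\tau,\sigma)$-projections of Kruger and Thao.
Inexact alternating projections converge linearly if $\arccos\tau+\min\{\arccos\tau,\arcsin\sigma\}<\varphi$.
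Under the opposite strict inequality, every method, even a randomized one, needs in the worst case a number of projections exponential in the dimension.
For projections obeying a monotonicity condition, the threshold moves to $2\min\{\arccos\tau,\arcsin\sigma\}=\varphi$, and it is then the same under intrinsic transversality.
\end{abstract}

\section{Introduction}

This article is concerned with the accuracy that projections must have to be of use in locating a common point of two closed sets $A$ and $B$.

Kruger and Thao \cite{KT} measure this accuracy by two numbers $\tau\in(0,1]$ and $\sigma\in[0,1)$.
For a point $x$ of a Hilbert space, they consider the sets of \emph{$\sigma$-projections} and \emph{$(\tau,\sigma)$-projections}
\begin{align*}
P_A^{\sigma}(x)&:=\{a\in A\mid d(x-a,N_A(a))\le\sigma\|x-a\|\},\\
P_A^{\tau,\sigma}(x)&:=\{a\in P_A^\sigma(x)\mid \tau\|x-a\|\le d(x,A)\},
\end{align*}
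where $N_A(a)$ is the Fr\'echet normal cone.

\begin{definition}[Inexact alternating projections]\label{AP}
A sequence $\{x_n\}$ with $x_0\in A$ consists of $(\tau,\sigma)$-alternating projections if $x_{2n+1}\in P_B^{\tau,\sigma}(x_{2n})$ and $x_{2n+2}\in P_A^{\tau,\sigma}(x_{2n+1})$ for all $n$.
It consists of $\sigma$-alternating projections if these inclusions hold with $P^\sigma$ in place of $P^{\tau,\sigma}$ and
\begin{equation}\label{mon}
\|x_{n+2}-x_{n+1}\|\le\|x_{n+1}-x_n\|\quad(n=0,1,\ldots).
\end{equation}
\end{definition}

The next statement summarizes \cite[Theorems~31 and 34]{KT}.
The constants $\hat\theta_4$ and $\hat c$ quantify, respectively, DIL-restricted regularity (intrinsic transversality) and uniform regularity (transversality) at a point $\bx\in A\cap B$; see Section~\ref{S2}.

\begin{theorem}[Kruger and Thao]\label{KT}
The following sequences, when started close enough to $\bx$, converge $R$-linearly to a point of $A\cap B$:
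\begin{enumerate}
\item[(i)] $(\tau,\sigma)$-alternating projections, if some $\gamma<\hat\theta_4$ satisfies $0<\gamma-\sigma\le\tau$ and $1-\gamma^2+\gamma\sigma<\tau$;
\item[(ii)] $\sigma$-alternating projections (with $x_1$ also close to $\bx$), if $\hat c<1$, $A$ is super-regular at $\bx$ and $\hat c(1-\sigma^2)+\sigma^2+2\sigma\sqrt{1-\sigma^2}+\sigma<1$.
\end{enumerate}
\end{theorem}

Almost normal steps of nonincreasing length go back to Lewis, Luke and Malick \cite[Theorem~6.1]{LLM}, who kept one of the two projections exact.
Other error models were analysed by Luke \cite{Luke} and by Drusvyatskiy and Lewis \cite{DL}.
Budzinskiy \cite[Theorem~6.6]{Bud} retained only the requirement on the distance.
For two super-regular sets with $\hat c=\cos\varphi\ge0$ and equal tolerances, his convergence condition amounts to $2\arccos\tau<\varphi$, and he noted that the iterations on two perpendicular lines can diverge when it is violated.

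Each of these results concerns a particular iteration.
An example of divergence leaves open the possibility that the same projections could be put to better use, by relaxation, extrapolation, or sampling of many nearby points.
Indeed, the Newton-type method of Zheng and Chen \cite{ZC} for a manifold and an affine subspace tolerates any $\tau>0$, although it has the tangent spaces at its disposal.
We ask how far Theorem~\ref{KT} can be improved when \emph{any} method is allowed, but inexact projections are its only source of information.

The answer is expressed in terms of the angles
\begin{equation}\label{angles}
\chi:=\arccos\tau,\qquad \psi:=\min\{\arccos\tau,\arcsin\sigma\},
\end{equation}
so that $0\le\psi\le\chi<\pi/2$.
Consider pairs of sets in $\R^m$ such that each normal to $A$ makes an angle of at least $\varphi$ with the negative of each normal to $B$.
Given $a_0\in A$ and $b_0\in B$, $a_0\ne b_0$, the task is to find a point $z$ with $d(z,A)+d(z,B)<\tau\|a_0-b_0\|$.
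For fixed $\varphi,\tau,\sigma$ and $m\to\infty$, we show that the worst-case number of $(\tau,\sigma)$-projections needed for this, with probability $1/2$, is as follows.
\begin{center}
\begin{tabular}{l|c|c|c}
&$\chi+\psi<\varphi$&$2\psi<\varphi<\chi+\psi$&$\varphi<2\psi$\\\hline
closed sets&$O(1)$&$e^{\Theta(m)}$&$e^{\Theta(m)}$\\
closed sets, monotone replies&$O(1)$&$O(1)$&$e^{\Theta(m)}$\\
closed convex sets&$O(1)$&$O(1)$&$e^{\Theta(m)}$
\end{tabular}
\end{center}
Here monotonicity is the counterpart of \eqref{mon}: a new projection is never farther from the projected point than the previously obtained points of the same set.

The lower bounds, Theorems~\ref{Tconv} and \ref{Tmain}, are the main results.
Since the first column is achieved by plain $(\tau,\sigma)$-alternating projections, Theorem~\ref{Tmain} shows that, on this class of closed sets and apart from the critical case $\chi+\psi=\varphi$, no method of subexponential cost tolerates larger errors than they do.
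The middle column shows that monotonicity, which looks like a technical safeguard in Definition~\ref{AP}, can save an exponential amount of work.
The hard sets in that column are necessarily nonconvex.
They are built from a planar union of parallel rays whose endpoints are dense in it.

Section~\ref{S2} describes the regularity properties and the model of computation.
Section~\ref{S3} contains the convergence estimates, and Section~\ref{S4} the matching lower bounds.

Throughout, $X$ is a real Hilbert space, $A$ and $B$ are nonempty and closed, $\varphi\in(0,\pi)$, and $\chi,\psi$ are given by \eqref{angles}.
The cone $N_A(a)$ consists of the vectors $u$ with $\ang{u,x-a}\le o(\|x-a\|)$ as $x\to a$ in $A$.
The angle $\angle(u,v)\in[0,\pi]$ between nonzero vectors obeys the triangle inequality.
For a cone $C\ni0$ and $w\ne0$, we write $\angle(w,C):=\inf\{\angle(w,u)\mid u\in C\setminus\{0\}\}$, with $\inf\emptyset=+\infty$. Then
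\begin{equation}\label{dist}
d(w,C)=\|w\|\sin\min\{\angle(w,C),\pi/2\}.
\end{equation}

\section{Regularity properties and projection oracles}\label{S2}

\subsection{Uniform regularity and DIL-restricted regularity}

\begin{definition}\label{reg}
The pair $\{A,B\}$ is
\begin{enumerate}
\item[(i)] \emph{$\varphi$-regular} on $U\subset X$ if $\angle(u,-v)\ge\varphi$ whenever $a\in A\cap U$, $b\in B\cap U$, and $u\in N_A(a)$, $v\in N_B(b)$ are nonzero;
\item[(ii)] \emph{$\varphi$-DIL-regular} on $U$ if
$$\max\{\angle(b-a,N_A(a)),\ \angle(a-b,N_B(b))\}\ge\varphi/2$$
whenever $a\in(A\setminus B)\cap U$ and $b\in(B\setminus A)\cap U$.
\end{enumerate}
When $U$ is not mentioned, $U=X$.
\end{definition}

\begin{remark}\label{Rreg}
1. Property (i) implies (ii), by the triangle inequality.

2. In \cite{KT}, $\hat c$ is the upper limit of $\cos\angle(u,-v)$ in (i) as $a,b\to\bx$, and $\hat\theta_4$ is the lower limit of the sine of the maximum in (ii), truncated at $\pi/2$.
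Thus $\hat c<\cos\varphi$ gives (i) on a neighbourhood of $\bx$, while (i) gives $\hat c\le\cos\varphi$.
Property (ii), which is due to Drusvyatskiy, Ioffe and Lewis \cite{DIL}, is related in the same way to the inequality $\hat\theta_4>\sin(\varphi/2)$.

3. The set $A$ is \emph{super-regular} at $\bx$ \cite{LLM} if, for each $\gamma>0$, one has $\ang{u,x-a}\le\gamma\|u\|\,\|x-a\|$ for all $x,a\in A$ near $\bx$ and $u\in N_A(a)$.
\end{remark}

All our examples are regular for the same reason.
For a unit vector $k$, let
$$K(k):=\{y\mid\ang{k,y}\ge\|y\|\cos(\varphi/2)\}$$
be the circular cone with axis $k$ and half-angle $\varphi/2$.
Its polar $K(k)^\circ$ is the circular cone with axis $-k$ and half-angle $(\pi-\varphi)/2$.

\begin{proposition}\label{cone}
If $A+K(k)\subset A$ and $B+K(k)\subset B$, then $\{A,B\}$ is $\varphi$-regular and $A\cap B\ne\emptyset$.
\end{proposition}

\begin{proof}
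All normals to either set belong to $K(k)^\circ$, so any two nonzero normals satisfy $\angle(u,v)\le\pi-\varphi$.
If $a\in A$ and $b\in B$, then $a+tk\in b+K(k)$ for large $t$.
\end{proof}

\subsection{Projection oracles}

\begin{definition}\label{oracle}
Let initial points $a_0\in A$ and $b_0\in B$ be given.
A \emph{$(\tau,\sigma)$-oracle} for $A$ is a rule which replies to each query $x\in X$ with a point of $P_A^{\tau,\sigma}(x)$, possibly depending on the earlier calls.
It is \emph{monotone} if the reply is at least as close to $x$ as $a_0$ and all its earlier replies are.
Oracles for $B$ are defined likewise.
\end{definition}

\begin{definition}\label{method}
A \emph{method with $T$ calls} in $\R^m$ is given $\varphi,\tau,\sigma$ and distinct points $a_0\in A$, $b_0\in B$.
It makes $T$ successive queries, each addressed to one of the two oracles, and outputs a point $z$.
All its choices are arbitrary measurable functions of the data, the earlier replies and a random seed.
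It \emph{succeeds} if
\begin{equation}\label{succ}
d(z,A)+d(z,B)<\tau\|a_0-b_0\|.
\end{equation}
\end{definition}

\begin{remark}
1. The queries can be any points of $\R^m$, and neither memory nor computation is restricted.
The goal \eqref{succ} is modest: already for $z=a_0$, the left-hand side is at most $\|a_0-b_0\|$.

2. Alternating calls to monotone oracles, started at $a_0$, produce a sequence satisfying \eqref{mon}.
A method cannot make an oracle monotone by preferring an old point to a worse reply, because the old point need not be a $\sigma$-projection of the new query.
\end{remark}

\section{Convergence below the thresholds}\label{S3}

\subsection{Convergence under uniform regularity}

The next lemma is a variant, with a fixed direction, of the distance decrease principle \cite[Theorem~5.2]{DIL}, \cite[Proposition~29]{KT}.
We use the following case of the fuzzy sum rule \cite[Theorem~2.33]{Mor}.
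If $y$ is a local minimizer over $A$ of a convex Lipschitz function $f$ on $X$ and $\delta>0$, then there are $y'\in A$ and $y''\in X$ within distance $\delta$ of $y$, $u\in N_A(y')$ and $p\in\partial f(y'')$ such that $\|u+p\|\le\delta$.

\begin{lemma}[Distance decrease]\label{dec}
Let $a\in A$, $x\ne a$ and $\vartheta\in(0,\pi/2]$.
If $\angle(x-a,N_A(y))\ge\vartheta$ for all $y\in A$ with $\|y-a\|<\|x-a\|$, then $d(x,A)\le\|x-a\|\cos\vartheta$.
\end{lemma}

\begin{proof}
We may take $a=0$ and $\|x\|=1$.
Let $0<\gamma<\sin\vartheta$ and $D:=\{y\in A\mid\ang{x,y}\le\gamma^2\}$.
Ekeland's principle, applied to $-\ang{x,\cdot}$ on $D$ with starting point $0$, gives a point $y\in D$ which satisfies $\gamma\|y\|\le\ang{x,y}$ and minimizes $-\ang{x,\cdot}+\gamma\|\cdot-y\|$ over $D$.
In particular, $\|y\|\le\gamma<1$.

If $\ang{x,y}<\gamma^2$, then $y$ is a local minimizer over $A$.
The sum rule then yields $y'\in A$ with $\|y'\|<1$ and $d(x,N_A(y'))<\sin\vartheta$, contrary to the assumption and \eqref{dist}.
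Hence $\ang{x,y}=\gamma^2$ and $\|x-y\|^2\le1-\gamma^2$.
Now let $\gamma\uparrow\sin\vartheta$.
\end{proof}

\begin{proposition}[$(\tau,\sigma)$-alternating projections]\label{Pap}
Suppose that $\{A,B\}$ is $\varphi$-regular and $\chi+\psi<\varphi$.
Then every sequence of $(\tau,\sigma)$-alternating projections satisfies $\|x_{n+2}-x_{n+1}\|\le c\|x_{n+1}-x_n\|$ with
$$c:=\tau^{-1}\max\{\cos(\varphi-\psi),0\}<1$$
and converges to a point of $A\cap B$.
If the pair is $\varphi$-regular only on a neighbourhood of $\bx\in A\cap B$, the same holds for $x_0$ close enough to $\bx$.
\end{proposition}

\begin{proof}
Let $a\in A$, $b\in P_B^{\tau,\sigma}(a)$ and $r:=\|a-b\|$.
We show that $d(b,A)\le\tau cr$, and may assume that $r>0$.

For each $\psi'\in(\psi,\pi/2)$, there is a point $y\in B$ with $\|y-b\|<r$ and $\angle(a-b,N_B(y))<\psi'$.
Indeed, if $\sin\psi=\sigma$, one can take $y=b$.
If $\psi=\chi$ and there were no such point, Lemma~\ref{dec} would give $d(a,B)\le r\cos\psi'<\tau r$, which is false.
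By $\varphi$-regularity, every nonzero normal to $A$ therefore makes an angle of at least $\varphi-\psi$ with $b-a$.
Lemma~\ref{dec} with $\vartheta=\min\{\varphi-\psi,\pi/2\}$ gives $d(b,A)\le\tau cr$.

Hence the next step has length at most $cr$.
The sets can be interchanged, so $\{x_n\}$ is a Cauchy sequence, and its limit lies in both sets.
By induction, only normals at points within distance $2\|x_1-x_0\|/(1-c)$ of $x_0$ are used.
Since $\|x_1-x_0\|\le\tau^{-1}\|x_0-\bx\|$, the local assertion follows.
\end{proof}

For the second setting of Definition~\ref{AP}, a comparison of angles as in \cite[Theorem~6.1]{LLM} gives the improvement anticipated in \cite[Remark~35.4]{KT}.

\begin{proposition}[$\sigma$-alternating projections]\label{Psig}
Suppose that $\{A,B\}$ is $\varphi$-regular on a neighbourhood of $\bx\in A\cap B$, $A$ is super-regular at $\bx$, and $\psi_0:=\arcsin\sigma<\varphi/2$.
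Let $c\in(0,1)$ exceed $\cos(\varphi-\psi_0)/\cos\psi_0$.
Then $\sigma$-alternating projections with $x_0,x_1$ close enough to $\bx$ converge to a point of $A\cap B$ with $R$-linear rate $\sqrt c$.
\end{proposition}

\begin{proof}
Choose $\gamma>0$ with $\cos(\varphi-\psi_0)+2\gamma\le c\cos\psi_0$, and a ball $U$ about $\bx$ on which the pair is $\varphi$-regular and the inequality of Remark~\ref{Rreg}.3 holds.
Suppose that $a=x_{2n}$, $b=x_{2n+1}$ and $a'=x_{2n+2}$ lie in $U$ and $a'\ne b$.
By \eqref{mon}, $a\ne b$ and $\|a-a'\|\le2\|a-b\|$.
As the normal cones are closed and convex, there are unit vectors $u\in N_A(a')$ and $v\in N_B(b)$ within angle $\psi_0$ of $b-a'$ and $a-b$, respectively.
Then $\angle(u,b-a)\ge\varphi-\psi_0$, and
$$\|b-a'\|\cos\psi_0\le\ang{u,b-a}+\ang{u,a-a'}\le(\cos(\varphi-\psi_0)+2\gamma)\|a-b\|.$$
Thus $\|b-a'\|\le c\|a-b\|$, which is also true if $a'=b$.
By \eqref{mon} and induction, the total length of the steps never exceeds $2\|x_1-x_0\|/(1-c)$.
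So the sequence stays in $U$ if $x_0,x_1$ are close to $\bx$, and it converges as claimed.
\end{proof}

\subsection{Convergence under DIL-restricted regularity}

Monotone oracles can be used up to the threshold $2\psi=\varphi$ without super-regularity, provided that the steps are damped.
Damping of this kind is the one in the proximal alternating method of Attouch et al.\ \cite{ABRS}; see \cite{BRS} for an inexact version with a different error criterion.

\begin{proposition}[Damped projections]\label{Pdamp}
Suppose that $\{A,B\}$ is $\varphi$-DIL-regular, $2\psi<\varphi$, and either the $(\tau,\sigma)$-oracles are monotone or $\psi=\chi$.
Fix $t\in(0,\tau/4]$ with $\vartheta:=\varphi/2-\arcsin 4t>\psi$, and repeat the following step, starting from $(a_0,b_0)$.
Given $(a,b)\in A\times B$, query $A$ at $a+t(b-a)$ and at $b$, obtaining $a'$ and $a''$; query $B$ at $b+t(a-b)$ and at $a$, obtaining $b'$ and $b''$; pass to a closest one of the pairs $(a',b)$, $(a'',b)$, $(a,b')$, $(a,b'')$.

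Then each step multiplies $\|a-b\|$ by at most a constant $c<1$ depending only on $\varphi,\tau,\sigma,t$, and both components converge to the same point of $A\cap B$.
\end{proposition}

\begin{proof}
Let $r:=\|a-b\|>0$.
If $d(a,B)\le2tr$, then $\|a-b''\|\le2tr/\tau\le r/2$.
The case $d(b,A)\le2tr$ is symmetric, so suppose that both distances exceed $2tr$.

Let $p\in A$ and $q\in B$ satisfy $\|p-a\|\le2tr$ and $\|q-b\|\le2tr$.
Then $p\notin B$, $q\notin A$ and $\angle(q-p,b-a)\le\arcsin4t$.
Consequently, $\angle(b-a,N_A(p))$ and $\angle(a-b,N_B(q))$ cannot both be less than $\vartheta$.
Since $p$ and $q$ vary independently, we may assume, interchanging the sets if necessary, that
\begin{equation}\label{side}
\angle(b-a,N_A(p))\ge\vartheta\quad\mbox{for all }p\in A\mbox{ with }\|p-a\|\le2tr.
\end{equation}

Put $x:=a+t(b-a)$.
If $\psi=\chi$, then Lemma~\ref{dec} gives $d(x,A)\le tr\cos\vartheta$, whence
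$$\|b-a'\|\le(1-t+t\tau^{-1}\cos\vartheta)r,$$
where $\cos\vartheta<\tau$.
Otherwise $\sigma=\sin\psi$ and the oracles are monotone, so $\|x-a'\|\le tr$ and \eqref{side} applies to $p=a'$.
Therefore either $a'=x$ or $\angle(x-a',b-a)\ge\vartheta-\psi$.
Writing $b-a'=(1-t)(b-a)+(x-a')$, we get
$$\|b-a'\|^2\le\bigl(1-2t(1-t)(1-\cos(\vartheta-\psi))\bigr)r^2.$$
This proves the first assertion.
The second follows because a step moves each component by at most $2r$.
\end{proof}

\begin{remark}\label{Rup}
1. Let $A$ be convex, $a\in P_A^\sigma(x)$ and $a\ne x$.
Take a unit vector $u\in N_A(a)$ within angle $\arcsin\sigma$ of $x-a$.
Then $d(x,A)\ge\ang{u,x-a}\ge\sqrt{1-\sigma^2}\,\|x-a\|$.
For convex pairs, one can therefore replace $\tau$ by $\cos\psi$, and Proposition~\ref{Pap} applies whenever $2\psi<\varphi$.

2. For $\varphi$-DIL-regular pairs in $\R^m$, exponentially many calls always suffice.
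By Proposition~\ref{Pdamp} with exact projections, any $(a,b)\in A\times B$ satisfies $d(a,A\cap B)\le Cr$, where $r=\|a-b\|$ and $C$ depends only on $\varphi$.
The ball of radius $Cr$ about $a$ has a $(\tau r/4)$-net of at most $(1+8C/\tau)^m$ points.
At one of them, the two replies are at most $r/2$ apart.
A number of such halvings depending only on $\tau$ achieves \eqref{succ}.
\end{remark}

\section{Lower bounds for arbitrary methods}\label{S4}

From now on, $X=\R^m$ with $m\ge3$, the vectors $e,g$ are orthonormal, and $V$ is the plane they span.
For a unit vector $h\in V^\perp$ and an angle $\eps\in[0,\pi/2)$, put
$$Z_h:=\{x\mid|\ang{h,x}|\le d(x,V)\sin\eps\}.$$
Then $V\subset Z_h$ and
\begin{equation}\label{blind}
|\ang{h,x-s}|\le\|x-s\|\sin\eps\quad(x\in Z_h,\ s\in V).
\end{equation}

The hard pairs will depend on $h$, but the replies to queries in $Z_h$ will not.
Hiding a random direction is a standard device of information-based complexity; see \cite{NY} and, for inexact function values, \cite{SV}.
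The work lies in reconciling it with both requirements on a $(\tau,\sigma)$-projection all the way to the threshold.

\begin{lemma}[Hidden direction]\label{hide}
Let $m\ge4$, $\eps\in(0,\pi/2)$, $a_0=0$, $b_0=e$, and let $\pi_A,\pi_B:X\to X$ be Borel maps with $\|\pi_A(x)-\pi_B(x)\|\ge1$ for all $x$.
Suppose that, for each unit vector $h\in V^\perp$, closed sets $A_h\ni a_0$ and $B_h\ni b_0$ satisfy
\begin{equation}\label{valid}
\pi_A(x)\in P_{A_h}^{\tau,\sigma}(x),\quad\pi_B(x)\in P_{B_h}^{\tau,\sigma}(x)\quad(x\in Z_h).
\end{equation}
Equip them with oracles which reply according to $\pi_A$ and $\pi_B$ as long as all queries lie in $Z_h$.
Then, for each method with $T$ calls, there is an $h$ for which it succeeds with probability at most $(T+1)\cos^{m-3}\eps$.
\end{lemma}

\begin{proof}
Let $h$ be uniformly distributed on the unit sphere of $V^\perp$, independently of the seed.
For a fixed $x\notin V$, the probability that $x\notin Z_h$ equals
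$$\int_0^{\cos\eps}\frac{r^{m-4}\,dr}{\sqrt{1-r^2}}\bigg/\int_0^1\frac{r^{m-4}\,dr}{\sqrt{1-r^2}}.$$
The substitution $r=r'\cos\eps$ in the numerator shows that this is at most $\cos^{m-3}\eps$.
For $x\in V$, the probability is zero.

Run the method with all replies given by $\pi_A$ and $\pi_B$.
Its $T$ queries and its output $z$ do not depend on $h$.
By Fubini's theorem, for some fixed $h$ all these points lie in $Z_h$ with probability at least $1-(T+1)\cos^{m-3}\eps$.
On this event, the run coincides with the actual run on $\{A_h,B_h\}$, and \eqref{valid} gives
$$d(z,A_h)+d(z,B_h)\ge\tau\bigl(\|z-\pi_A(z)\|+\|z-\pi_B(z)\|\bigr)\ge\tau.\qedhere$$
\end{proof}

\subsection{Lower bound for convex sets and monotone oracles}

\begin{theorem}[Lower bound for $2\psi>\varphi$]\label{Tconv}
Let $2\psi>\varphi$ and $m\ge4$.
For each method with $T$ calls, there are a $\varphi$-regular pair of translates of a closed convex cone in $\R^m$, initial points, and monotone $(\tau,\sigma)$-oracles for which the probability of success is at most
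$$(T+1)\cos^{m-3}(\psi-\varphi/2).$$
\end{theorem}

\begin{proof}
Put $\eps:=\psi-\varphi/2$, $K:=K(h)$, $A_h:=K$, $B_h:=e+K$, $\pi_A\equiv0$ and $\pi_B\equiv e$.
The pair is $\varphi$-regular by Proposition~\ref{cone}.

Let $x\in Z_h$, $s\in\{0,e\}$ and $w:=x-s\ne0$.
By \eqref{blind}, $\angle(w,h)\ge\pi/2-\eps$.
Hence $\angle(w,K)\ge\pi/2-\psi$ and $\angle(w,K^\circ)\le\psi$.
Since $N_{s+K}(s)=K^\circ$, formula \eqref{dist} gives
$$d(x,s+K)\ge\|w\|\cos\psi\ge\tau\|w\|,\qquad d(w,N_{s+K}(s))\le\|w\|\sin\psi\le\sigma\|w\|.$$
The case $w=0$ is trivial, so \eqref{valid} holds.
Let each oracle return the vertex of its cone until it first receives a query outside $Z_h$, and exact projections from then on.
These oracles are monotone, and Lemma~\ref{hide} applies.
\end{proof}

\begin{remark}
1. Theorem~\ref{Tconv} and Proposition~\ref{Pdamp} identify $2\psi=\varphi$ as the threshold for monotone oracles under either property in Definition~\ref{reg}.

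2. Taking $\tau=\sqrt{1-\sigma^2}$, we see that no method can use monotone $\sigma$-projections with $\sigma>\sin(\varphi/2)$ at subexponential cost on all $\varphi$-regular convex pairs.
Proposition~\ref{Psig} covers all $\sigma<\sin(\varphi/2)$.
For comparison, when $\hat c=\cos\varphi$ and $\varphi$ is small, Theorem~\ref{KT}(ii) allows $\sigma$ up to about $\varphi^2/6$.
\end{remark}

\subsection{Lower bound for closed sets and arbitrary oracles}

When $2\psi<\varphi$, the vertex of $K(h)$ is no longer an admissible reply to queries orthogonal to $h$.
We therefore tilt the axis of the cone towards $g$ and attach copies of the cone to all points of a subset of $V$.
The oracle will return a vertex lying ahead of the query in the direction $g$.
In this way, it gives up some accuracy in distance to gain accuracy in direction, and still reveals nothing about $h$.

Assume that $\chi+\psi\ge\varphi$ and put
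$$\alpha:=\frac\varphi2,\qquad\omega:=\frac{\chi-\psi}2,\qquad\eps:=\frac{\chi+\psi-\varphi}2.$$
Then $\omega,\eps\ge0$, $\alpha+\eps+\omega=\chi$ and $\alpha+\eps-\omega=\psi$.
Define $\eta,\beta,\lambda\in[0,\pi/2)$ by
$$\sin^2\eta=\frac{\sin\omega\cos\alpha}{\sin(\alpha+\omega)},\quad
\sin^2\beta=\frac{\sin(\alpha+\omega)\sin\omega}{\cos\alpha},\quad
\sin^2\lambda=\frac{\sin(\alpha+\omega)\sin\alpha}{\cos\omega}.$$
This is possible because, by the addition formulas, the complementary quantities are positive:
$$\cos^2\eta=\frac{\sin\alpha\cos\omega}{\sin(\alpha+\omega)},\quad
\cos^2\beta=\frac{\cos(\alpha+\omega)\cos\omega}{\cos\alpha},\quad
\cos^2\lambda=\frac{\cos(\alpha+\omega)\cos\alpha}{\cos\omega}.$$
It follows that
\begin{equation}\label{id}
\sin\beta\sin\eta=\sin\omega,\quad\sin\lambda\cos\eta=\sin\alpha,\quad\cos\beta\cos\lambda=\cos(\alpha+\omega).
\end{equation}
In particular, $\alpha\le\lambda\le\alpha+\omega$ and $\lambda+\eps<\pi/2$.
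As $\tau=\cos(\alpha+\omega+\eps)$, we also have
\begin{equation}\label{slack}
\cos\beta\cos(\lambda+\eps)-\tau=\bigl(\sin(\alpha+\omega)-\cos\beta\sin\lambda\bigr)\sin\eps\ge0.
\end{equation}
The inequality is strict if $\omega>0$ and $\eps>0$, for then $\beta>0$.

For a unit vector $h\in V^\perp$, let
$$k:=h\cos\eta+g\sin\eta,\qquad K_h:=K(k).$$

\begin{definition}
A nonempty closed set $S\subset V$ is a \emph{brush} if $S+\R_+g\subset S$.
A point $s$ of a closed set $F\subset V$ is a \emph{tip} of $F$ if $N_F(s)$ contains every $u\in X$ with $\ang{g,u}\le0$.
\end{definition}

In particular, isolated points are tips.

\begin{lemma}[Attaching the cone]\label{lift}
Let $F\subset V$ be closed and $x\in Z_h$. Then $F+K_h$ is closed, and the following assertions hold.
\begin{enumerate}
\item[(i)] If $F$ is a brush, then $d(x,F+K_h)\ge d(x,F)\cos(\lambda+\eps)$.
\item[(ii)] If $s$ is a tip of $F$ and $\ang{g,s-x}\ge\|s-x\|\sin\beta$, then $s\in P^\sigma_{F+K_h}(x)$.
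\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{id}, $\cos\eta>\sin\alpha$, that is, $\sin\eta<\cos\alpha$.
Hence $K_h\cap V=\{0\}$, and by compactness there is an $M$ such that
\begin{equation}\label{sum}
\|s\|+\|y\|\le M\|s+y\|\quad(s\in V,\ y\in K_h).
\end{equation}
So $F+K_h$ is closed.
If $s,s'\in F$, $y\in K_h$ and $u\in K_h^\circ$, then $\ang{u,s'+y-s}\le\ang{u,s'-s}$, while $\|s'-s\|\le M\|s'+y-s\|$ by \eqref{sum}.
Therefore
\begin{equation}\label{normal}
N_F(s)\cap K_h^\circ\subset N_{F+K_h}(s)\quad(s\in F).
\end{equation}
For $s\in V$ and $w:=x-s\ne0$, let $\tilde w:=w-\ang{h,w}h$.
By \eqref{blind}, $\tilde w\ne0$ and
\begin{equation}\label{tilde}
\angle(w,\tilde w)\le\eps,\qquad\ang{k,\tilde w}=\ang{g,w}\sin\eta.
\end{equation}

(i) We may assume that $x\notin F$.
Let $s\in F$, $y\in K_h$ and $w:=x-s$.
If $\ang{g,w}\le0$, then \eqref{tilde} gives $\angle(w,k)\ge\pi/2-\eps$, so $\angle(w,K_h)\ge\pi/2-\eps-\alpha$ and
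$$\|w-y\|\ge\|w\|\cos(\alpha+\eps)\ge d(x,F)\cos(\lambda+\eps).$$

Suppose that $\ang{g,w}>0$, and let $Q$ be the orthogonal projector onto $g^\perp$.
Then $Qw=x-s'$ with $s':=s+\ang{g,w}g\in F$.
Hence $\|Qw\|\ge d(x,F)$ and, by \eqref{blind}, $\angle(Qw,h)\ge\pi/2-\eps$.
Write $Qy=\ang{h,y}h+\rho q$, where $\rho\ge0$ and $q$ is a unit vector orthogonal to $g$ and $h$.
By \eqref{id}, the unit vector $q\cos\lambda-h\sin\lambda$ has inner product $-\sin\alpha$ with $k$, so it belongs to $K_h^\circ$.
Thus $\rho\cos\lambda\le\ang{h,y}\sin\lambda$, which means that $Qy$ lies in the circular cone with axis $h$ and half-angle $\lambda$.
By \eqref{dist},
$$\|w-y\|\ge\|Qw-Qy\|\ge\|Qw\|\cos(\lambda+\eps)\ge d(x,F)\cos(\lambda+\eps).$$

(ii) We may assume that $w:=x-s\ne0$.
By \eqref{id} and \eqref{tilde}, $\ang{-k,\tilde w}\ge\|w\|\sin\omega\ge\|\tilde w\|\sin\omega$, and so
$$\angle(w,-k)\le\frac\pi2-\omega+\eps=\Bigl(\frac\pi2-\alpha\Bigr)+\psi<\pi.$$
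As $t$ grows from $0$ to $\infty$, the direction of $w-tk$ moves from that of $w$ towards $-k$ along the shortest arc.
Since $K_h^\circ$ has axis $-k$ and half-angle $\pi/2-\alpha>0$, some nonzero vector $u=w-tk$ with $t\ge0$ lies in $K_h^\circ$ and satisfies $\angle(w,u)\le\psi$.
Moreover, $\ang{g,u}\le0$.
As $s$ is a tip, \eqref{normal} gives $u\in N_{F+K_h}(s)$.
Hence $d(w,N_{F+K_h}(s))\le\|w\|\sin\psi\le\sigma\|w\|$.
\end{proof}

To use both parts of the lemma for every query, we need a brush with a dense set of tips.
Sets with dense endpoints are familiar in topology as the Lelek fan \cite{Lel} and the straight brushes of \cite{AO}, and the use of subsums of the harmonic series is borrowed from the same circle of ideas; cf.\ \cite{Dij}.
We need, in addition, to control the normal cones.

\begin{lemma}[A brush with dense tips]\label{brush}
For a finite, possibly empty, set $J$ of positive integers, put
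$$s_J:=\sum_{j\in J}\bigl(3^{-j}e+j^{-1}g\bigr).$$
The closure $S$ of the set of all these points is a brush, and every $s_J$ is a tip of $S$.
\end{lemma}

\begin{proof}
Fix $J$ and an integer $l\ge1$ with $J\subset\{1,\ldots,l\}$.

Let $t\ge0$.
Since the harmonic series diverges, there is a finite set $I$ of integers greater than $l$ with $|\sum_{j\in I}j^{-1}-t|\le1/l$.
Then $\|s_{J\cup I}-(s_J+tg)\|\le3^{-l}+1/l$.
Letting $l\to\infty$, we get $s_J+tg\in S$.
Hence $S$ is a brush.

If $J'\ne J$ and $i$ is the least integer belonging to just one of these sets, then $|\ang{e,s_{J'}-s_J}|\ge3^{-i}/2$.
So $\|s_{J'}-s_J\|<3^{-l}/2$ forces $J'=J\cup I$, where all elements of $I$ exceed $l$.
Since $j3^{-j}$ decreases, the point $s=s_{J'}$ then satisfies
$$0\le\ang{e,s-s_J}\le l3^{-l}\ang{g,s-s_J}.$$
By continuity, this holds for all $s\in S$ with $\|s-s_J\|<3^{-l}/2$.
For such $s$ and any $u$ with $\ang{g,u}\le0$, we obtain $\ang{u,s-s_J}\le l3^{-l}\|u\|\,\|s-s_J\|$.
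As $l$ can be arbitrarily large, $u\in N_S(s_J)$.
\end{proof}

\begin{theorem}[Lower bound for $\chi+\psi>\varphi$]\label{Tmain}
Let $\chi+\psi>\varphi$ and $m\ge4$.
For each method with $T$ calls, there are a $\varphi$-regular pair of intersecting closed sets in $\R^m$, initial points, and $(\tau,\sigma)$-oracles for which the probability of success is at most
$$(T+1)\cos^{m-3}\Bigl(\frac{\chi+\psi-\varphi}2\Bigr).$$
\end{theorem}

\begin{proof}
If $\psi=\chi$, this follows from Theorem~\ref{Tconv}.
Let $\psi<\chi$, so that the inequality in \eqref{slack} is strict.

Take $S$ from Lemma~\ref{brush}.
Let $S_A$ be its mirror image in $V$ with respect to the line $\R g$, and let $S_B:=e+S$.
Both are brushes with countable dense sets of tips, which we enumerate once and for all.
We have $0\in S_A$ and $e\in S_B$, while $\ang{e,\cdot}\le0$ on $S_A$ and $\ang{e,\cdot}\ge1$ on $S_B$.
Put
$$A_h:=S_A+K_h,\qquad B_h:=S_B+K_h.$$
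By Lemma~\ref{lift} and Proposition~\ref{cone}, these sets are closed, intersect, and form a $\varphi$-regular pair.

We next define $\pi_A:X\to S_A$.
For $x\in S_A$, let $\pi_A(x):=x$.
For $x\notin S_A$, let $\pi_A(x)$ be the first tip $s$ in the enumeration such that
\begin{equation}\label{rule}
\ang{g,s-x}>\|s-x\|\sin\beta,\qquad\tau\|s-x\|<d(x,S_A)\cos(\lambda+\eps).
\end{equation}
To see that there is one, let $p\in S_A$ be nearest to $x$ and $\rho:=\|x-p\|>0$.
By the strict form of \eqref{slack}, there is an $L$ with
$$\frac\rho{\cos\beta}<L<\frac{\rho\cos(\lambda+\eps)}\tau.$$
The ray $p+\R_+g\subset S_A$ starts inside the ball of radius $L$ about $x$ and leaves it at a point $s$ with $\ang{g,s-x}>0$.
The component of $s-x$ orthogonal to $g$ is that of $p-x$, so its norm is less than $L\cos\beta$.
Hence $s$ satisfies \eqref{rule}.
Both inequalities being strict, so do all tips close enough to $s$.

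Define $\pi_B:X\to S_B$ in the same way.
The two maps are Borel and independent of $h$, and their values are at least $1$ apart.
Let $x\in Z_h\setminus S_A$.
The first inequality in \eqref{rule} and Lemma~\ref{lift}(ii) give $\pi_A(x)\in P^\sigma_{A_h}(x)$.
The second one and Lemma~\ref{lift}(i) give $\tau\|x-\pi_A(x)\|\le d(x,A_h)$.
For $x\in S_A$, both properties are trivial.
The same applies to $\pi_B$, so \eqref{valid} holds.

Let the oracles reply by $\pi_A$ and $\pi_B$ on $Z_h$ and by exact projections elsewhere.
Lemma~\ref{hide} completes the proof.
\end{proof}

\begin{remark}
1. The theorem includes the case $\sigma=0$, $\tau<\cos\varphi$, in which the difference between a query and its reply is always an exact normal.
Together with Theorem~\ref{Tconv}, Propositions~\ref{Pap} and \ref{Pdamp} and Remark~\ref{Rup}, it proves all entries of the table in the Introduction.

2. For deterministic methods, finite unions of convex cones are already hard.
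If $\psi<\chi$ and the bound in the theorem is less than $1$, replace $S_A$ and $S_B$ by their finite subsets consisting of the initial points and the replies actually given.
The pair remains $\varphi$-regular.
Distances to the sets and normal cones at the replies can only grow, so the unsuccessful run remains admissible.

3. In the critical case $\chi+\psi=\varphi$, a deterministic method with $T\le m-4$ calls still fails on some $\varphi$-regular pair.
Answer each query $x$ by the point $s$ of the line $\R g$ (for $A$) or $e+\R g$ (for $B$) with $\ang{g,s-x}=\|s-x\|\sin\beta$.
Then choose $h\in V^\perp$ orthogonal to all queries and to the output $z$, and attach $K_h$ to the replies and to $a_0=0$, $b_0=e$.
Here $\eps=0$ and $\tau=\cos\beta\cos\lambda$.
Lemma~\ref{lift}(i) for the lines and Lemma~\ref{lift}(ii) for the finite sets show that the replies are admissible and that $d(z,A)+d(z,B)\ge\cos\lambda\ge\tau$.

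4. Let $\theta:=\sin(\varphi/2)\le1/2$ and $\sigma=0$.
For $\varphi$-DIL-regular pairs, Theorem~\ref{KT}(i) allows $1-\tau<\theta^2$, while Theorem~\ref{Tmain} applies as soon as $1-\tau>2\theta^2$.
So no method of subexponential cost can enlarge that tolerance by a factor of more than two.
We do not determine the exact threshold for DIL-regular pairs with nonmonotone oracles and $\sigma<\sin(\varphi/2)$.

5. The hard pairs are regular on the whole space.
After rescaling, both lower bounds therefore hold with initial points within any prescribed distance of $A\cap B$.
\end{remark}

In item 5, the pair depends on the prescribed distance.
For alternating projections, one fixed pair in $\R^3$ shows that even the local assertion of Proposition~\ref{Pap} fails at the threshold and beyond it.

\begin{example}[No local convergence for $\chi+\psi\ge\varphi$]
Replacing $\psi$ by $\psi_1:=\min\{\psi,\varphi/2\}$ and $\chi$ by $\varphi-\psi_1\in[\psi_1,\chi]$ only makes the projections more accurate.
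So we may assume that $\chi+\psi=\varphi$, whence $\eps=0$ and $\tau=\cos\beta\cos\lambda$.
Let $m=3$, fix $h$, and put
$$x_n^j:=4^{-j}\bigl(\xi_ne+(n\tan\beta)g\bigr)\quad(j,n=0,1,\ldots),$$
where $\xi_n=2$ for even $n$ and $\xi_n=3$ for odd $n$.
Let $F_A$ and $F_B$ be the closures of the sets of these points with even and odd $n$, respectively.
The sets $A:=F_A+K_h$ and $B:=F_B+K_h$ form a $\varphi$-regular pair, and $\bx:=0\in A\cap B$.

The step from $x_n^j$ to $x_{n+1}^j$ has length $4^{-j}/\cos\beta$, and its component along $g$ is $\sin\beta$ times this length.
It ends at an isolated point of $F_A$ or $F_B$, which is therefore a $\sigma$-projection of $x_n^j$ by Lemma~\ref{lift}(ii).
For even $n$, the distance from $x_n^j$ to the brush $F_B+\R g$ equals $4^{-j}$.
Lemma~\ref{lift}(i) gives
$$d(x_n^j,B)\ge4^{-j}\cos\lambda=\tau\|x_{n+1}^j-x_n^j\|,$$
and the same holds for odd $n$ with $A$ in place of $B$.

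Thus, for every $j$, the sequence $\{x_n^j\}_{n\ge0}$ consists of $(\tau,\sigma)$-alternating projections.
Its steps have constant positive length, so it does not converge, although $x_0^j,x_1^j\to\bx$ as $j\to\infty$.
It also satisfies \eqref{mon}.
Taking $\sigma=0$, $\varphi<\pi/2$ and $\tau=\cos\varphi$, we see that super-regularity cannot be dropped from Theorem~\ref{KT}(ii) or from Proposition~\ref{Psig}.
\hfill$\triangle$
\end{example}

\begin{thebibliography}{99}

\bibitem{AO}
J.~M. Aarts and L.~G. Oversteegen.
The geometry of Julia sets.
\emph{Trans. Amer. Math. Soc.} 338 (1993), 897--918.

\bibitem{ABRS}
H.~Attouch, J.~Bolte, P.~Redont and A.~Soubeyran.
Proximal alternating minimization and projection methods for nonconvex problems: an approach based on the Kurdyka--{\L}ojasiewicz inequality.
\emph{Math. Oper. Res.} 35 (2010), 438--457.

\bibitem{BRS}
S.~Bellavia, S.~Rebegoldi and M.~Silei.
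An inexact alternating projection method with application to matrix completion.
arXiv:2507.19224.

\bibitem{Bud}
S.~Budzinskiy.
Quasioptimal alternating projections and their use in low-rank approximation of matrices and tensors.
arXiv:2308.16097.

\bibitem{Dij}
J.~J. Dijkstra.
A criterion for Erd\H{o}s spaces.
\emph{Proc. Edinb. Math. Soc.} 48 (2005), 595--601.

\bibitem{DIL}
D.~Drusvyatskiy, A.~D. Ioffe and A.~S. Lewis.
Transversality and alternating projections for nonconvex sets.
\emph{Found. Comput. Math.} 15 (2015), 1637--1651.

\bibitem{DL}
D.~Drusvyatskiy and A.~S. Lewis.
Inexact alternating projections on nonconvex sets.
arXiv:1811.01298.

\bibitem{KT}
A.~Y. Kruger and N.~H. Thao.
Regularity of collections of sets and convergence of inexact alternating projections.
\emph{J. Convex Anal.} 23 (2016), 823--847. arXiv:1501.04191.

\bibitem{Lel}
A.~Lelek.
On plane dendroids and their end points in the classical sense.
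\emph{Fund. Math.} 49 (1961), 301--319.

\bibitem{LLM}
A.~S. Lewis, D.~R. Luke and J.~Malick.
Local linear convergence for alternating and averaged nonconvex projections.
\emph{Found. Comput. Math.} 9 (2009), 485--513.

\bibitem{Luke}
D.~R. Luke.
Local linear convergence of approximate projections onto regularized sets.
arXiv:1108.2243.

\bibitem{Mor}
B.~S. Mordukhovich.
\emph{Variational Analysis and Generalized Differentiation. I: Basic Theory}.
Springer, Berlin, 2006.

\bibitem{NY}
A.~S. Nemirovsky and D.~B. Yudin.
\emph{Problem Complexity and Method Efficiency in Optimization}.
Wiley, New York, 1983.

\bibitem{SV}
Y.~Singer and J.~Vondr\'ak.
Information-theoretic lower bounds for convex optimization with erroneous oracles.
In \emph{Advances in Neural Information Processing Systems} 28 (2015).

\bibitem{ZC}
D.~Zheng and S.~Chen.
A regularized Newton-type method for manifold--affine intersection problems under intrinsic transversality.
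arXiv:2606.31738.

\end{thebibliography}
\end{document}
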